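# Declaring Feasibility and Optimality in Equality-Constrained Black-box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic methods for constrained black-box optimization can report that a problem is infeasible. They do not report that it is feasible, and so they do not certify its optimal value. With equality constraints there is not even a strictly feasible point to exhibit.

We determine how many noisy evaluations it takes to decide feasibility. We consider $d$ variables in a cube, $2\le n\le d$ equalities and a fixed number of inequalities, with all functions in the unit ball of a Matérn reproducing kernel Hilbert space (RKHS) of smoothness $\nu>1$. Our algorithm errs with probability at most $\delta$ on every instance. For all right-hand sides outside a set of volume $p$, it stops with high probability within $\tilde O(p^{-\theta})$ evaluations, where

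$$\theta=\max\Big\{2+\frac{D-1}{\nu},\;1+\frac{Ds}{\nu(2s-D)}\Big\},\qquad D=d-n+2,\quad s=\nu+\frac d2 .$$

We prove that this exponent is optimal. No constraint qualification is assumed, and the result covers smoothness levels at which Sard's theorem fails. The method also encloses the optimal value in an interval of length $\epsilon$ within $\tilde O((p\epsilon)^{-\theta})$ evaluations, again outside a set of volume $p$. Finally, with nine variables, three equalities and one inequality, no correct computable algorithm declares feasibility on every robustly feasible problem.

## 1. Introduction

In controller tuning, process design and simulator calibration, an expensive objective is minimized while other measured outputs must meet given specifications. Often nobody knows whether the specifications can be met. Since each experiment is costly, the user needs an algorithm that stops and says either that there is no solution, or that there is one and what it costs.

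Existing methods answer part of this question. Safe methods start from a known feasible point (Sui et al., 2015). Acquisition-based, primal-dual and penalty methods search for good, nearly feasible points (Gardner et al., 2014; Picheny et al., 2016; Zhou & Ji, 2022; Lu & Paulson, 2022). The CONFIG algorithm of Xu et al. (2023) keeps an optimistic estimate of the feasible set, and can declare infeasibility when that estimate becomes empty. It needs no Slater point and so admits equality constraints. On a feasible problem, however, it never stops. Small residuals do not show that a solution exists, and a nearly feasible point can have an objective value far below the true optimum.

Certificates have been studied in other models. Bachoc et al. (2021) certify unconstrained Lipschitz optimization, and Gangrade et al. (2024) test the feasibility of linear programs from bandit feedback. For explicit formulas, interval Newton and Miranda tests prove that regular solutions exist (Kearfott, 1998; Füllner et al., 2021). Closest to our method, Franek & Krčál (2015) and Franek et al. (2018) use topological obstructions to verify a zero from a given approximation of the function. Our question is how many noisy evaluations must be made before a certificate of either kind appears.

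**Table 1.** Comparison with the closest work.

| Work | Model | Infeasibility | Feasibility | Evaluation bound |
|---|---|---|---|---|
| Xu et al. (2023) | noisy, RKHS | yes | no | infeasible problems; $\nu>d/2$ for Matérn |
| Gangrade et al. (2024) | noisy, linear inequalities | yes | yes | in terms of the margin |
| Franek et al. (2018) | given approximation | – | robust zeros | – |
| This paper | noisy, Matérn RKHS, $\nu>1$, $2\le n\le d$ | yes | yes | minimax up to logarithms, outside volume $p$ |

No algorithm can decide every instance, because a specification may lie on the boundary of what is achievable. In the spirit of smoothed analysis (Spielman & Teng, 2004), we take the worst case over the functions and exempt a set of right-hand sides of volume $p$.

**Our contributions.**

- We add a parity test to optimistic elimination and prove that the resulting algorithm decides feasibility at the minimax rate $\tilde\Theta(p^{-\theta})$ (Theorems 4.4 and 4.5).
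- The main step bounds the volume of the undecided right-hand sides (Theorem 4.3). Sard's theorem cannot give this. When $s\le d-n$, the example of Whitney (1935) yields admissible constraints whose critical values have positive volume. We show that most critical values do not obstruct a certificate.
- We obtain a certified enclosure of the optimal value (Theorem 5.1).
- We show that the mirror image of CONFIG's infeasibility theorem is false for computable algorithms (Theorem 6.1). This adapts the undecidability results of Čadek et al. (2014) and Franek & Krčál (2015).

The geometric argument builds on Yomdin's work on near-critical values and on the topology of fibres (Yomdin, 1983; 1985). It uses the adaptive partitions of Birman & Solomyak (1967); Buhovsky et al. (2022) apply related ideas to nodal sets. The lower bound combines the hidden bumps of Scarlett et al. (2017) with a finite version of the singular map of Kaufman (1979). For unconstrained lower bounds with general kernels, see Ma & Scarlett (2026).

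## 2. Notation and Preliminaries

### 2.1 Problem statement

Given a known right-hand side $b\in[-1,1]^N$, we consider

$$\min_{x\in\mathcal X} f(x)\quad\text{subject to}\quad g_i(x)=b_i\ \ (i\le n),\qquad g_i(x)\le b_i\ \ (n<i\le N). \tag{1}$$

Its optimal value is $f^*$. An evaluation at $x$ returns $f(x),g_1(x),\dots,g_N(x)$, each with independent $\sigma$-sub-Gaussian noise.

**Assumption 2.1.** We have $\mathcal X=[0,1]^d$ and $2\le n\le d$. The functions $f,g_1,\dots,g_N$ lie in the unit ball of the RKHS of a unit-variance Matérn kernel with smoothness $\nu>1$.

This assumption holds throughout. The RKHS is the Sobolev space $W^{s,2}(\mathcal X)$ with an equivalent norm (Wendland, 2004), and all the functions are bounded by 1. We put

$$s=\nu+\tfrac d2,\qquad D=d-n+2,\qquad \theta_1=2+\tfrac{D-1}{\nu},\qquad \theta_2=1+\tfrac{Ds}{\nu(2s-D)},\qquad\theta=\max\{\theta_1,\theta_2\}.$$

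Note that $D\le d<2s$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean operator norm. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,N,\sigma$ and the kernel. The notation $\tilde O$ also hides logarithms of $1/p$, $1/\epsilon$ and $1/\delta$.

**Remark.** An equality cannot be modelled here as two unrelated inequalities. Raising both functions by an arbitrarily small constant would make the problem infeasible, and no finite sample detects such a change.

We remove the inequalities with slack variables. Let $k=d+N-n$ and $\mathcal Z=[0,1]^k$, and define $G:\mathcal Z\to\mathbb R^N$ by

$$G_i(x,w)=g_i(x)\ \ (i\le n),\qquad G_i(x,w)=g_i(x)+2w_{i-n}\ \ (i>n).$$

Problem (1) is feasible exactly when $b\in G(\mathcal Z)$. Since $\nu>1$, the map $G$ is $C^1$, with a known Lipschitz constant $L$ for the maximum norm. Also $D=k-N+2$.

### 2.2 Local polynomial surrogates

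All dyadic cubes are closed. We write $\ell_Q$ for the side of $Q$ and put $r=\lceil s\rceil$.

**Lemma 2.2.** For each dyadic cube $Q\subset\mathcal Z$ there are a polynomial map $P_Q$ of degree at most $r$ and a number $a_Q\lesssim\ell_Q^\nu$ such that

$$\sup_Q|G-P_Q|+\ell_Q\sup_Q\|\nabla G-\nabla P_Q\|\le a_Q .$$

For every dyadic $\ell$,

$$\sum_{\ell_Q=\ell}a_Q^2\lesssim\ell^{2s-k},\qquad \sum_{\ell_Q=\ell}a_Q\lesssim\ell^{s-k}. \tag{2}$$

Thus the error on one cube can be $\ell^\nu$, while the average error is $O(\ell^s)$. Both scales appear in $\theta$.

### 2.3 Performance metric

An algorithm chooses evaluations adaptively and may stop with a declaration. It is **$\delta$-correct** if, for all admissible functions and every $b$, it makes a false declaration with probability at most $\delta$. We measure the number of evaluations before it stops. The exceptional sets below concern only this number. Correctness is required for every $b$.

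## 3. Algorithm

The algorithm partitions $\mathcal Z$ into dyadic cubes called *tiles*. A tile gets the label $(i,+)$ or $(i,-)$ once the confidence bounds show that $G_i-b_i$ has that sign on the whole tile. The unlabelled tiles play the role of CONFIG's optimistic feasible set. The labelled tiles supply the proof of feasibility.

**Parity test.** Consider the sets of $N$ labelled tiles that have a common point. The test passes if some collection $\mathcal C$ of these sets has both of the following properties:

1. Every set of $N-1$ tiles is contained in an even number of members of $\mathcal C$.
2. An odd number of members of $\mathcal C$ carry exactly the labels $(1,+),\dots,(N,+)$.

This is a linear system over $\mathbb F_2$. It is a mod 2 version of the primary obstruction used by Franek et al. (2018).

For large enough constants $C_0,C_1\ge1$, set

$$h_j=2^{-j},\qquad \rho_j=C_0h_j^\nu,\qquad M_j=\lceil C_1\rho_j^{-2}\log(2^{j+2}/\delta)\rceil .$$

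In particular, we require $a_Q\le\rho_j$ whenever $\ell_Q=h_j$.

**Algorithm 1.** Start with the single unlabelled tile $\mathcal Z$. For $j=0,1,2,\dots$:

1. Split the unlabelled tiles into tiles of the largest dyadic side not exceeding $\min\{h_j,\rho_j/(4L)\}$.
2. Take each dyadic cell of $\mathcal X$ of side $h_j$ that contains the projection of an unlabelled tile. Evaluate $M_j$ times at each node of its equispaced $(r+1)^d$ grid. Interpolate the averages by tensor-product polynomials and add the slack terms to obtain $\hat G$.
3. For each unlabelled tile with centre $z$, if $\pm(\hat G_i(z)-b_i)>\rho_j/2$ for some index and sign, assign one such label $(i,\pm)$.
4. If all tiles are labelled, **declare infeasibility** and stop.
5. If the parity test passes, **declare feasibility** and stop.

The algorithm does not use $p$. There are $O(\rho_j^{-k})$ tiles at stage $j$. Hence, for fixed $d$ and $N$, the number of arithmetic operations is polynomial in the number of evaluations.

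## 4. Analysis

Proofs are in the appendix. We first record what the labels guarantee.

**Lemma 4.1.** With probability at least $1-\delta$, the following hold after every stage $j$. On each tile labelled $(i,\pm)$ we have $\pm(G_i-b_i)>0$. On each unlabelled tile we have $|G-b|\le\rho_j$.

Call $b$ **$\rho$-enclosed** if there is a continuous $\Gamma:[-1,1]^N\to\mathcal Z$ such that

$$\pm\big(G_i(\Gamma(u))-b_i\big)>\rho\quad\text{whenever }u_i=\pm1 .$$

This is the Poincaré–Miranda condition on a box that may be long and curved. The undecided set at accuracy $\rho$ is the compact set

$$U_\rho=\{b\in\mathbb R^N:\ \operatorname{dist}(b,G(\mathcal Z))\le\rho\ \text{ and $b$ is not $\rho$-enclosed}\}.$$

**Lemma 4.2.** On the event of Lemma 4.1, every declaration is true, and the algorithm continues past stage $j$ only if $b\in U_{\rho_j}$.

The next theorem controls the size of $U_\rho$ and the number of cells that remain to be sampled.

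**Theorem 4.3.** Let $h=h_j$ and $\rho=\rho_j$. Let $m_j(b)$ be the number of dyadic cubes $Q\subset\mathcal Z$ of side $h$ with $\operatorname{dist}(b,G(Q))\le\rho$. Then:

1. $\operatorname{vol}(U_\rho)\lesssim\rho\log(2/h)+\rho^{2-D/s}$.
2. $\int_{U_\rho}m_j\lesssim\rho h^{1-D}$.
3. Suppose $s<D$, and let $R\in[h,1]$ be dyadic with $R^s\ge\rho$. There is a set $E$ such that
$$\operatorname{vol}(E)\lesssim\rho R^{s-D},\qquad \int_{U_\rho\setminus E}m_j\lesssim\rho^2h^{-D}+\rho R^{s-1}h^{1-D}.$$

The idea is to fix $N-1$ of the equations. On a connected component of their solution set, the last function may have very many critical values. By the intermediate value theorem, only its two extreme values can obstruct a certificate. We therefore count components of fibres instead of critical values.

We can now state the main result.

**Theorem 4.4.** Let $\delta\in(0,1/2)$. Under Assumption 2.1, Algorithm 1 is $\delta$-correct. For every admissible $g$ and every $p\in(0,1/2]$, there is a set $E_p$ of volume at most $p$, independent of $\delta$, with the following property. For each $b\in[-1,1]^N\setminus E_p$, with probability at least $1-\delta$, the algorithm stops with the correct declaration after

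$$O\Big(p^{-\theta}\,\log^{\theta+1}\tfrac1p\,\log\tfrac1{p\delta}\Big)$$

evaluations.

**Theorem 4.5.** Under Assumption 2.1, let the noise be $\mathcal N(0,\sigma^2)$. For every sufficiently small $p$, there are an admissible $g$ and a set of right-hand sides of volume greater than $p$ with the following property. At each $b$ in this set, every $1/8$-correct algorithm uses $\Omega(p^{-\theta})$ evaluations with probability at least $1/2$.

**Table 2.** Special cases of the exponent.

| Setting | Exponent |
|---|---|
| As many equalities as variables | $2+1/\nu$ in every dimension |
| $s\ge D$, which includes all $\nu>d/2$ | $2+(d-n+1)/\nu$ |
| $d=10$, $n=2$, $\nu=5/2$ | $\theta_2=7$, whereas $\theta_1=5.6$ |
| Squared exponential kernel (upper bound) | $2+\eta$ for any $\eta>0$ |

The last row holds because the squared exponential RKHS embeds continuously in every Matérn RKHS.

## 5. Optimality Declaration

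Bisection on the extra constraint $f\le\tau$ encloses $f^*$. We randomize the thresholds to avoid the exceptional set.

**Algorithm 2.** Let $K=\lceil\log_{3/2}(2/\epsilon)\rceil$ and $K'=\lceil\log_2(2K/\delta)\rceil$. Every call to Algorithm 1 uses the error level $\delta/(2KK'+4)$.

1. Run Algorithm 1, and stop if it declares infeasibility. Otherwise set $[l,u]=[-1,1]$.
2. While $u-l>\epsilon$, draw $K'$ independent uniform thresholds $\tau$ from the middle third of $[l,u]$. For each, run Algorithm 1 with $f\le\tau$ added, taking evaluations from the runs in turn. The first run to stop sets $u=\tau$ if it declares feasibility, and $l=\tau$ otherwise.
3. With $f\le u$ added, run steps 1–3 of Algorithm 1 through the first stage with $\rho_j\le\epsilon$. Return $[l,u]$ and the projection $\hat x$ of a point in an unlabelled tile.

The output of step 3 is correct if (1) is feasible, $f^*\in[l,u]$, $f(\hat x)\le f^*+2\epsilon$, and $\hat x$ violates no constraint by more than $\epsilon$. Put $\theta_0=2+(d-n)/\nu$.

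**Theorem 5.1.** Let $\epsilon,p,\delta\in(0,1/2)$. Under Assumption 2.1:

1. Algorithm 2 is $\delta$-correct. For all admissible $f,g$ and all $b$ outside a set of volume at most $p$, with probability at least $1-\delta$ it stops within $\tilde O((p\epsilon)^{-\theta})$ evaluations. If $s\ge D$, the bound $\tilde O(p^{-1}(p\epsilon)^{-\theta_0})$ also holds.
2. With Gaussian noise, there are admissible $f,g$ and a fixed set of right-hand sides of positive volume on which the following holds for small $\epsilon$. Every $1/8$-correct algorithm needs $\Omega(\epsilon^{-\theta_0})$ evaluations, with probability at least $1/2$, to enclose $f^*$ in an interval of length $\epsilon$.

So the exponent of $p$ is optimal for fixed $\epsilon$, by Theorem 4.5. When $s\ge D$, the exponent of $\epsilon$ is optimal for fixed small $p$.

## 6. Limits of Feasibility Declaration

Xu et al. (2023) declare infeasibility on problems that are infeasible by a positive margin. The mirror image of that hypothesis is **robust feasibility**: for some $\rho>0$, the problem stays feasible when $g$ is replaced by any continuous map within uniform distance $\rho$.

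Statistically, this suffices. One can estimate $g$ uniformly and stop once every continuous map in the confidence band gives a feasible problem. No program can achieve the same guarantee in general.

Call an algorithm *computable* if it is a Turing machine that uses fair random bits, queries rational points, and reads the binary expansions of its observations.

**Theorem 6.1.** Under Assumption 2.1, let $d=9$, $n=3$, $N=4$ and $b=0$. Let the noise be Gaussian with rational $\sigma>0$, and let $\delta<1/2$. For every computable $\delta$-correct algorithm, there is an admissible, robustly feasible instance on which it declares feasibility with probability at most $1/2$, however long it runs.

## 7. Conclusion

The signs that an optimistic algorithm learns while discarding points can also prove that a solution exists. For Matérn smoothness $\nu>1$ and $2\le n\le d$ equalities, this decides feasibility at the minimax rate, up to logarithms, outside a set of right-hand sides of prescribed volume. It also certifies the optimal value.

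Our results concern stopping times and give no bound on cumulative regret. The constants may grow quickly with $d$ and $N$, and we have not tested the method numerically. The case $\nu\le1$ and the sharp joint dependence on $p$ and $\epsilon$ remain open.

## References

- Bachoc, F., Cesari, T., Gerchinovitz, S. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. NeurIPS, 2021.
- Bauer, U., Kerber, M., Roll, F., Rolle, A. A unified view on the functorial nerve theorem and its variations. *Expo. Math.*, 2023.
- Birman, M., Solomyak, M. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 1967.
- Buhovsky, L., Payette, J., Polterovich, I., Polterovich, L., Shelukhin, E., Stojisavljević, V. Coarse nodal count and topological persistence. Preprint, 2022.
- Čadek, M., Krčál, M., Matoušek, J., Vokřínek, L., Wagner, U. Extendability of continuous maps is undecidable. *Discrete Comput. Geom.*, 2014.
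- Dupont, T., Scott, R. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 1980.
- Franek, P., Krčál, M. Robust satisfiability of systems of equations. *J. ACM*, 2015. arXiv:1402.0858.
- Franek, P., Krčál, M., Wagner, H. Solving equations and optimization problems with uncertainty. *J. Appl. Comput. Topol.*, 2018. arXiv:1607.06344.
- Füllner, C., Kirst, P., Stein, O. Convergent upper bounds in global minimization with nonlinear equality constraints. *Math. Program.*, 2021.
- Gangrade, A., Gopalan, A., Saligrama, V., Scott, C. Testing the feasibility of linear programs with bandit feedback. ICML, 2024.
- Gardner, J., Kusner, M., Xu, Z., Weinberger, K., Cunningham, J. Bayesian optimization with inequality constraints. ICML, 2014.
- Kaufman, R. A singular map of a cube onto a square. *J. Differential Geom.*, 1979.
- Kearfott, R. B. On proving existence of feasible points in equality constrained optimization problems. *Math. Program.*, 1998.
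- Lu, C., Paulson, J. No-regret Bayesian optimization with unknown equality and inequality constraints using exact penalty functions. *IFAC-PapersOnLine*, 2022.
- Ma, C., Scarlett, J. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- Mather, J. Notes on topological stability. *Bull. Amer. Math. Soc.*, 2012.
- Picheny, V., Gramacy, R., Wild, S., Le Digabel, S. Bayesian optimization under mixed constraints with a slack-variable augmented Lagrangian. NeurIPS, 2016.
- Scarlett, J., Bogunovic, I., Cevher, V. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
- Spielman, D., Teng, S.-H. Smoothed analysis of algorithms. *J. ACM*, 2004.
- Sui, Y., Gotovos, A., Burdick, J., Krause, A. Safe exploration for optimization with Gaussian processes. ICML, 2015.
- van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
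- Wendland, H. *Scattered Data Approximation*. Cambridge, 2004.
- Whitney, H. A function not constant on a connected set of critical points. *Duke Math. J.*, 1935.
- Xu, W., Jiang, Y., Svetozarevic, B., Jones, C. Constrained efficient global optimization of expensive black-box functions. ICML, 2023. arXiv:2211.00162.
- Yomdin, Y. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 1983.
- Yomdin, Y. Global bounds for the Betti numbers of regular fibers of differentiable mappings. *Topology*, 1985.
- Yomdin, Y., Comte, G. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
- Zhou, X., Ji, B. On kernelized multi-armed bandits with constraints. NeurIPS, 2022.

## Appendix A. Standard tools

A semialgebraic set has *bounded complexity* if it belongs to a semialgebraic family that depends only on $d,N,r$.

**(F1)** A set of bounded complexity has $O(1)$ path components. If it has dimension at most $e$ and diameter at most $\ell$, it is covered by $O((1+\ell/a)^e)$ balls of radius $a$. The frontier $\overline S\setminus S$ of a nonempty semialgebraic set $S$ has smaller dimension than $S$. The boundary of a semialgebraic subset of $\mathbb R^m$ has dimension less than $m$. Almost every fibre of a polynomial map $\mathbb R^k\to\mathbb R^m$ has dimension at most $k-m$. (van den Dries, 1998; Yomdin & Comte, 2004.)

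**(F2)** A semialgebraic surjection has a semialgebraic right inverse. A semialgebraic set splits into finitely many semialgebraic $C^1$ cells, compatibly with finitely many given semialgebraic subsets, so that a given semialgebraic map is continuous on each cell. Both statements hold uniformly in families. (van den Dries, 1998.)

**(F3)** Let $P$ be a polynomial map of degree at most $r$ from a unit cube of dimension at most $k$ to $\mathbb R^m$, with $\|\nabla P\|\le\ell$. Consider the points where the $m$-th singular value of $\nabla P$ is at most $2a$; this value is zero if the cube has dimension less than $m$. Their image is covered by $O((1+\ell/a)^{m-1})$ balls of radius $a$. (Yomdin, 1983; Yomdin & Comte, 2004.)

**(F4)** Suppose that a smooth map to an open box is proper on a Whitney stratified set and is a submersion on each stratum. Then its restriction to that set is a trivial topological fibre bundle. (Thom's first isotopy lemma; Mather, 2012.)

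**(F5)** Take finitely many compact convex sets, with union $A$ and nerve $\mathcal N$. Send the barycentre of each simplex of $\mathcal N$ to a point of the corresponding intersection, and extend linearly on the barycentric subdivision. The resulting map $\iota:\mathcal N\to A$ is a homotopy equivalence. (Bauer et al., 2023.)

## Appendix B. Proof of Lemma 2.2

Let $Q_0$ be the projection of $Q$ to $\mathcal X$. Apply the Bramble–Hilbert lemma, which holds for fractional orders (Dupont & Scott, 1980), together with the embedding $W^{s,2}\subset C^1$. After scaling, this gives the approximation with

$$a_Q=C\ell_Q^{s-d/2}[g]_{W^{s,2}(Q_0)},$$

where the bracket is the top-order seminorm. The slack terms are linear and are reproduced exactly.

The squared seminorms of the cells of side $\ell$ sum to at most $[g]^2_{W^{s,2}(\mathcal X)}\lesssim1$. Each cell is the projection of $\ell^{d-k}$ cubes. This proves the first bound in (2), and Cauchy–Schwarz gives the second. ∎

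Since $a_Q\lesssim\ell_Q$, we also have $\|\nabla P_Q\|\lesssim1$ on $Q$.

## Appendix C. Proofs of Lemmas 4.1 and 4.2

**Lemma 4.1.** The interpolation operator reproduces $P_Q$, and its norm $\Lambda$ does not depend on the cell. Stage $j$ forms at most $N(r+1)^d2^{jd}$ averages, all from fresh samples. For large $C_1$, they are all accurate to $\rho_j/(8\Lambda)$, except with conditional probability $\delta2^{-j-1}$. These probabilities sum to $\delta$.

For large $C_0$, the interpolation error is then at most $(1+\Lambda)a_Q+\rho_j/8\le\rho_j/4$. Hence $|G-\hat G(z)|\le\rho_j/2$ on a tile with centre $z$. Both claims follow from the labelling rule. ∎

**Lemma 4.2.** If all tiles are labelled, then $G-b$ has no zero, so a declaration of infeasibility is true. If some tile is unlabelled, then $\operatorname{dist}(b,G(\mathcal Z))\le\rho_j$.

Let $A$ be the union of the labelled tiles and $\mathcal N$ their nerve. Tiles with opposite labels are disjoint. Sending $(i,\pm)$ to $\pm e_i$ therefore defines a simplicial map $\lambda$ from $\mathcal N$ to the boundary of the cross-polytope. We use homology with coefficients in $\mathbb F_2$.

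Condition 1 of the test says that $\mathcal C$ is an $(N-1)$-cycle. Its image is either zero or the fundamental cycle, and condition 2 says that it is the latter. So the test passes exactly when $\lambda$ is nonzero on $H_{N-1}$.

Let $u$ lie in the barycentric simplex of a chain $S_0\subset\dots\subset S_m$. Choose a tile in $S_0$, with label $(i,\pm)$. By convexity, $\iota(u)$ lies in this tile, so $\pm(G_i(\iota(u))-b_i)>0$. The tile has positive barycentric weight at $u$, and no tile in $S_m$ has the opposite label, so $\pm\lambda(u)_i>0$.

The linear homotopy from $\lambda$ to $(G-b)\circ\iota$ therefore avoids $0$. By (F5), the test passes exactly when

$$(G-b)_*:H_{N-1}(A)\to H_{N-1}(\mathbb R^N\setminus\{0\})$$

is nonzero.

If $b\notin G(\mathcal Z)$, this map factors through $H_{N-1}(\mathcal Z)=0$. Thus a declaration of feasibility is true.

If $\Gamma$ shows that $b$ is $\rho_j$-enclosed, then $\Gamma$ maps the boundary of $[-1,1]^N$ into $A$. On that boundary, $(G-b)\circ\Gamma$ is linearly homotopic to the inclusion into $\mathbb R^N\setminus\{0\}$. Hence the test passes. ∎

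## Appendix D. Proof of Theorem 4.3

All cubes in this appendix are dyadic and have side at least $h$. Put $\bar a_Q=a_Q+\rho$, so that $\bar a_Q\lesssim\ell_Q$. Call $Q$ *flat* if $a_Q\le\rho$. Every cube of side $h$ is flat.

Let $\pi_i$ delete coordinate $i$, and let $\kappa=11N$. An **$i$-plate for $b$ in $Q$** is a continuous map $\Delta:[-1,1]^{N-1}\to Q$ such that, for all $u$,

$$|\pi_iG(\Delta(u))-\pi_ib-8\rho u|\le\rho,\qquad |G_i(\Delta(u))-b_i|\le\kappa\rho .$$

By the Poincaré–Miranda theorem, the existence of such a plate implies $\pi_ib\in\pi_iG(Q)$.

### D.1 Undecided points usually have a plate

**Lemma D.1.** For each flat cube $Q$, there are Borel sets $V_Q,S_{Q,1},\dots,S_{Q,N}$ that cover $\{b\in U_\rho:\operatorname{dist}(b,G(Q))\le\rho\}$ and satisfy:

- (a) $\operatorname{vol}(V_Q)\lesssim\rho^2\ell_Q^{N-2}$.
- (b) Every $b\in S_{Q,i}$ has an $i$-plate in $Q$.
- (c) Every line parallel to $e_i$ meets $S_{Q,i}$ in length $O(\rho)$.

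*Proof.* By (F2), choose a right inverse $\omega:P_Q(Q)\to Q$ of $P_Q$. Split $P_Q(Q)$ into $C^1$ cells on which $\omega$ is continuous. Refine the cells so that each $(N-1)$-cell has an *index* $i$ for which the $i$-th coordinate of the unit normal is largest in absolute value throughout the cell. Treating $Q$ and the coefficients of $P_Q$ as parameters gives $O(1)$ cells, all of bounded complexity.

Let $\Sigma_1$ be the union of the cells of dimension at most $N-1$. Let $\Sigma_2$ be the union of the cells of dimension at most $N-2$ and the frontiers of the $(N-1)$-cells. Define

$$V_Q=\{b:\operatorname{dist}(b,\Sigma_2)\le\kappa\rho\}.$$

The set $\Sigma_2$ has dimension at most $N-2$ and diameter $O(\ell_Q)$, so (F1) gives (a). Let $S_{Q,i}$ consist of the $b\notin V_Q$ with $|b-v|\le3\rho$ for some point $v$ in an $(N-1)$-cell of index $i$.

To prove the covering claim, let $b\in U_\rho$ be within $\rho$ of $G(Q)$. The box $b+3\rho[-1,1]^N$ meets $P_Q(Q)$. Suppose that it misses $\Sigma_1$. The set $P_Q(Q)$ is closed and $P_Q(Q)\setminus\Sigma_1$ is open, so by connectedness the box lies in the latter. Then $\Gamma(u)=\omega(b+3\rho u)$ shows that $b$ is $\rho$-enclosed, a contradiction. So the box meets $\Sigma_1$, and $b$ lies in $V_Q$ or in some $S_{Q,i}$.

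For (b), let $b\in S_{Q,i}$, with $v$ in the cell $M$. The projection $\pi_i|_M$ is a local diffeomorphism. Locally, $M$ is the graph of a function whose partial derivatives are bounded by 1.

Starting at $v$, lift to $M$ the segments from $\pi_iv$ to the points of $\pi_iv+11\rho[-1,1]^{N-1}$. Each lift is Lipschitz and stays within $(11(N-1)+3)\rho=(\kappa-8)\rho$ of $b$. A lift can fail to continue only by reaching the frontier of $M$, which is impossible because $b\notin V_Q$.

Lifts through a local homeomorphism vary continuously with the path. We obtain a continuous map $\zeta$ from this box to $M$ with $\pi_i\circ\zeta=\mathrm{id}$. Then

$$\Delta(u)=\omega\big(\zeta(\pi_ib+8\rho u)\big)$$

is an $i$-plate, because $|G-P_Q|\le\rho$ on $Q$.

For (c), note that $b$ is within $\kappa\rho$ of $\zeta(\pi_ib)$. This is a point where the line through $b$ parallel to $e_i$ meets a cell of index $i$. Such intersections are isolated in each cell, so there are $O(1)$ of them by (F1). ∎

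### D.2 Only the extreme plates of a fibre are undecided

**Lemma D.2.** For every cube $Q$, flat or not, and every $i$, there is a compact set $C_{Q,i}\subset\mathbb R^{N-1}$ with these properties:

- (a) Its $\bar a_Q$-neighbourhood has volume $O(\bar a_Q\ell_Q^{N-2})$.
- (b) For $t\notin C_{Q,i}$, the points $b\in U_\rho$ with $\pi_ib=t$ that have an $i$-plate in $Q$ lie in $O(1)$ intervals of length $O(\rho)$.

*Proof.* Rescale $Q$ to the unit cube, and write $P=\pi_iP_Q$ and $a=\bar a_Q$. Then $\|\nabla P\|\lesssim\ell_Q$.

On each face of $Q$, including $Q$ and its vertices, take the points where the derivative of $P$ along the face has $(N-1)$-th singular value at most $2a$. Let $C_{Q,i}$ be the closed $13a$-neighbourhood of the images of all these points. Property (a) follows from (F3) and $a\lesssim\ell_Q$.

Fix $t\notin C_{Q,i}$, and let $O=t+(-11\rho,11\rho)^{N-1}$. Choose a smooth map $F$ within $\rho$ of $\pi_iG$ in $C^1(Q)$. For $\lambda\in(-1,2)$, put $F_\lambda=P+\lambda(F-P)$. This map is within $2a$ of $P$ in $C^1(Q)$.

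If $F_\lambda(z)\in O$, then $|P(z)-t|\le13a$. By the choice of $t$, the derivative of $F_\lambda$ along every face containing $z$ is onto. Thus

$$(z,\lambda)\mapsto(F_\lambda(z),\lambda)$$

is proper over $O\times(-1,2)$ and is a submersion on each stratum given by an open face. By (F4), there is a homeomorphism

$$Q\cap F^{-1}(O)\cong O\times Y$$

under which $F$ is the first projection, with $Y\cong Q\cap P^{-1}(t)$. By (F1), $Y$ has $O(1)$ path components.

In these coordinates, a plate for a point above $t$ has the form $(\alpha(u),\beta(u))$, with

$$|\alpha(u)-t-8\rho u|\le2\rho. \tag{3}$$

The image of $\beta$ lies in one path component of $Y$. Fix a component. Let $I$ be the bounded set of heights $b_i$ of the points above $t$ that have a plate in this component. We claim that a point $b$ above $t$ is $\rho$-enclosed whenever

$$\inf I+(\kappa+1)\rho<b_i<\sup I-(\kappa+1)\rho .$$

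In that case there are plates $(\alpha^\pm,\beta^\pm)$ in the component on which $\pm(G_i-b_i)>\rho$. The maps $\beta^-$ and $\beta^+$ are homotopic, since their domain is contractible and their images lie in one path component. Interpolate linearly between $\alpha^-$ and $\alpha^+$, which preserves (3).

Together these homotopies give a map $\Gamma(u,v)$ on $[-1,1]^{N-1}\times[-1,1]$ that equals the two plates at $v=\pm1$. It satisfies

$$|\pi_iG(\Gamma(u,v))-t-8\rho u|\le3\rho .$$

With $v$ as its $i$-th coordinate, $\Gamma$ shows that $b$ is $\rho$-enclosed. Each component therefore contributes at most two intervals of length $(\kappa+1)\rho$. ∎

### D.3 Counting small cubes above the exceptional values

**Lemma D.3.** For a cube $Q$ of side $\ell$,

$$\sum_{Q'\subset Q,\ \ell_{Q'}=h}\operatorname{vol}\big(\pi_iG(Q')\cap C_{Q,i}\big)\lesssim\bar a_Q\,\ell^{N-2}(\ell/h)^{D-1}.$$

*Proof.* Let $P=\pi_iP_Q$, and let $C^+$ be the closed $\bar a_Q$-neighbourhood of $C_{Q,i}$. By Lemma 2.2, on $Q'$ the map $\pi_iG$ is within $\eta=C\bar a_Qh/\ell$ of $P+c$, for a constant vector $c$ with $|c|\le a_Q$. Note that $\eta\lesssim h$.

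So $\pi_iG(Q')-c$ lies in the union of $P(Q')$ and the $\eta$-neighbourhood of its boundary. By (F1),

$$\operatorname{vol}\big(\pi_iG(Q')\cap C_{Q,i}\big)\le\operatorname{vol}\big(P(Q')\cap C^+\big)+O(\eta h^{N-2}).$$

There are $(\ell/h)^k$ cubes $Q'$, and $k-N+1=D-1$. Hence the error terms sum to the claimed order.

For almost every $t$, the fibre $Q\cap P^{-1}(t)$ has dimension at most $D-1$. By (F1), it meets $O((\ell/h)^{D-1})$ of the cubes $Q'$. Integrating over $t\in C^+$ and applying Lemma D.2(a) bounds the remaining terms. ∎

### D.4 Summing over scales

Let $\mathcal T$ be a finite tree of cubes with root $\mathcal Z$, in which each cube has all $2^k$ children or none. Let $E_i$ be the set of $b\in U_\rho$ for which there are $Q\in\mathcal T$ and a flat cube $Q'\subset Q$ with $b\in S_{Q',i}$ and $\pi_ib\notin C_{Q,i}$. Put $E_{\mathcal T}=\bigcup_iE_i$. These sets are Borel.

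For $b\in E_i$ and $t=\pi_ib$, replace $Q$ by its largest ancestor, possibly itself, that satisfies $t\notin C_{Q,i}$. This cube still contains the plate. It is either the root or a child of a cube $\hat Q\in\mathcal T$ with $t\in C_{\hat Q,i}$. By Lemma D.2(b), the line above $t$ meets $E_i$ in length

$$\lesssim\rho\Big(1+\sum_{Q\in\mathcal T}\mathbf 1\{t\in C_{Q,i}\}\Big).$$

Integrating over the bounded set $\pi_iU_\rho$ gives

$$\operatorname{vol}(E_{\mathcal T})\lesssim\rho\Big(1+\sum_{Q\in\mathcal T}\bar a_Q\ell_Q^{N-2}\Big). \tag{4}$$

**Part 1.** Build $\mathcal T$ by splitting cubes until they are flat. Each $b\in U_\rho$ is within $\rho$ of $G(Q)$ for some leaf $Q$. By Lemma D.1, $b$ lies in $E_{\mathcal T}$, in $V_Q$, or in some $S_{Q,i}\cap\pi_i^{-1}(C_{Q,i})$. Sets of the last two kinds have volume $O(\rho\bar a_Q\ell_Q^{N-2})$.

So the right side of (4) also bounds $\operatorname{vol}(U_\rho)$. Charging each leaf other than the root to its parent, which is not flat, gives

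$$\operatorname{vol}(U_\rho)\lesssim\rho\Big(1+\sum_{a_Q>\rho}a_Q\ell_Q^{N-2}\Big).$$

By (2) and the inequality $a_Q\le a_Q^2/\rho$, the cubes of side $\ell$ contribute $O(\min\{\ell^{s-D},\ell^{2s-D}/\rho\})$ to the sum. The scales with $\ell^s\ge\rho$ contribute $O(\log(2/h)+\rho^{1-D/s})$ in total. Since $2s>D$, the other scales form a geometric series with sum $O(\rho^{1-D/s})$.

**Part 2.** Let $Q'$ have side $h$. Lemma D.1 gives

$$\operatorname{vol}(V_{Q'})\lesssim\rho h^{N-1},\qquad \operatorname{vol}(S_{Q',i})\lesssim\rho\operatorname{vol}(\pi_iG(Q'))\lesssim\rho h^{N-1}.$$

Summing over the $h^{-k}$ cubes gives $O(\rho h^{1-D})$.

**Part 3.** Let $\mathcal T$ consist of all cubes of side at least $R$, and let $E=E_{\mathcal T}$. For $\ell\ge R$ we have $\rho\le\ell^s$, so $\sum_{\ell_Q=\ell}\bar a_Q\lesssim\ell^{s-k}$. Since $s<D$, (4) gives $\operatorname{vol}(E)\lesssim\rho R^{s-D}$.

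Let $b\in U_\rho\setminus E$, and let $Q'$ be counted by $m_j(b)$. Let $Q$ be the cube of side $R$ that contains $Q'$. Then either $b\in V_{Q'}$, or for some $i$ we have $b\in S_{Q',i}$ and $\pi_ib\in\pi_iG(Q')\cap C_{Q,i}$. Lemmas D.1 and D.3 give

$$\int_{U_\rho\setminus E}m_j\lesssim\rho^2h^{N-2-k}+\rho\sum_{\ell_Q=R}\bar a_QR^{N-2}(R/h)^{D-1}\lesssim\rho^2h^{-D}+\rho R^{s-1}h^{1-D}.\qquad∎$$

## Appendix E. Proof of Theorem 4.4

Correctness follows from Lemmas 4.1 and 4.2. We work on the event of Lemma 4.1. Stage $j+1$ is reached only if $b\in U_{\rho_j}$, and it samples at most $2^dm_j(b)$ cells. Its cost is therefore

$$O\big(m_j(b)\,\rho_j^{-2}\log(2^{j+3}/\delta)\big). \tag{5}$$

Let $q\in(0,1/2)$ and $\alpha=\min\{1,2-D/s\}$. Let $J$ be the first stage with $\rho_J\le q^{1/\alpha}$. Then $J\lesssim\log(1/q)$, and Theorem 4.3(1) gives $\operatorname{vol}(U_{\rho_J})\lesssim q\log(1/q)$. Outside $U_{\rho_J}$, the algorithm stops by stage $J$.

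Fix $j<J$, and write $\rho=\rho_j$ and $h=h_j\asymp\rho^{1/\nu}$. We claim that $m_j(b)\rho^{-2}\lesssim q^{-\theta}$ for all $b\in U_\rho$ outside a set of volume $O(q)$.

*Case $\rho\ge q$.* By Theorem 4.3(2) and Markov's inequality, outside volume $q$ we have

$$m_j(b)\rho^{-2}\lesssim q^{-1}\rho^{-1-(D-1)/\nu}\le q^{-\theta_1}.$$

*Case $q^{1/\alpha}<\rho<q$.* Here $\alpha<1$, so $s<D$. Put $R_*=(\rho/q)^{1/(D-s)}<1$. The inequality $\rho^\alpha\ge q$ is equivalent to $R_*^s\ge\rho$. It also gives $R_*\ge\rho^{1/s}\ge h$.

Apply Theorem 4.3(3) with the dyadic $R\in[R_*,2R_*)$. Its set $E$ has volume $O(q)$. Outside a further set of volume $q$, Markov's inequality gives

$$m_j(b)\rho^{-2}\lesssim q^{-1}\rho^{-D/\nu}+q^{-1}\rho^{-1-(D-1)/\nu}R_*^{s-1}.$$

The first term is at most $q^{-1-D/(\alpha\nu)}=q^{-\theta_2}$. For fixed $q$, the second term is a multiple of a power of $\rho$, so it is largest at an endpoint of $[q^{1/\alpha},q]$.

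- At $\rho=q$, it equals $q^{-\theta_1}$.
- At $\rho=q^{1/\alpha}$, we have $R_*^s=\rho$. The term then equals $q^{-1}\rho^{-1/s-(D-1)/\nu}\le q^{-1}\rho^{-D/\nu}=q^{-\theta_2}$.

This proves the claim.

The union of all the exceptional sets has volume $O(q\log(1/q))$. Outside it, (5) sums to $O(q^{-\theta}J(J+\log(1/\delta)))$. Take $q=cp/\log(1/p)$ with a small constant $c$. ∎

## Appendix F. Proof of Theorem 4.5

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in $(-1,1)^d$ and has $\psi(0)=1$. For small $\rho$, put $w=C_2\rho^{1/\nu}$ and $\psi_z=\psi((\cdot-z)/w)$. Since $\|\psi_z\|_{W^{s,2}}\lesssim w^{-\nu}$, a large $C_2$ makes the RKHS norm of $\rho\psi_z$ at most $1/2$.

**Lemma F.1.** Consider an instance whose functions have norm at most $1/2$. Suppose there are $M$ points $z\in\mathcal X$ at mutual distance at least $2w$, and vectors $y_z$ with $|y_z|\le\rho$. Suppose that adding $y_z\psi_z$ to $(f,g)$ always gives an instance that shares no correct answer with the original one. Then, on the original instance, every $1/8$-correct algorithm uses $\Omega(M/\rho^2)$ evaluations with probability at least $1/2$.

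*Proof.* Let $\mathbb P$ and $\mathbb P_z$ be the laws of the run, truncated after $T$ evaluations, on the original and modified instances. The bumps have disjoint supports, so the chain rule gives

$$\sum_z\mathrm{KL}(\mathbb P\,\|\,\mathbb P_z)\le\frac{(N+1)T\rho^2}{2\sigma^2}.$$

If $T\le cM/\rho^2$ for a small $c$, Pinsker's inequality gives a $z$ with total variation distance at most $1/4$. An answer that is correct for the original instance is false for the modified one. So, under $\mathbb P$, the algorithm gives a correct answer by time $T$ with probability at most $1/8+1/4$. It gives a false answer with probability at most $1/8$. ∎

In both constructions below, $f$ and the inequality functions are zero, and the inequality thresholds range over $[0,1]^{N-n}$. We describe only the equalities. The letter $c$ denotes a small positive constant.

**The exponent $\theta_1$.** Take $(g_1,\dots,g_n)=(cx_1,\dots,cx_{n-1},0)$. The right-hand sides $(ct,y)$ with $t\in[0,1]^{n-1}$ and $0<y\le\rho$ are infeasible. They form a set of volume $\asymp\rho$.

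Adding $y\psi_z$ to $g_n$ at any point $z=(t,z')$ makes the problem feasible. There are $\gtrsim w^{-(D-1)}$ such points at mutual distance at least $2w$. Lemma F.1 gives the bound $\Omega(\rho^{-\theta_1})$. Choose $\rho$ to be a large enough constant multiple of $p$.

**The exponent $\theta_2$.** We construct a map $\Psi:[0,1]^D\to\mathbb R^2$ that is constant on many small cubes and whose image has zero area. Fix a large integer $J$, and put

$$\rho=c2^{-Js},\qquad \eta=\frac{2s-D}{4s},\qquad \gamma_j=2^{-1-\eta(J-j)}.$$

The only *plateau* at level 0 is $[0,1]^D$. For $j=1,\dots,J$, split each plateau of level $j-1$ into $2^D$ equal subcubes. Shrink each subcube about its centre by the factor $1-\gamma_j$ to obtain a plateau of level $j$. The product $\prod_j(1-\gamma_j)$ is bounded below independently of $J$, so these plateaus have side $\asymp2^{-j}$.

For each plateau $S$ of level $j\ge1$, choose a smooth $\chi_S$ with values in $[0,1]$ that equals 1 on $S$ and is supported in the interior of its subcube. We can take its derivatives of order $m\le r$ to be $O((2^j/\gamma_j)^m)$.

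A plateau of level $J$ is specified by $DJ$ binary digits, $D$ for each level. List them as $\varepsilon_0,\varepsilon_1,\dots$ from the finest level to the coarsest, and assign to the plateau the point

$$v=\rho\Big(\sum_m\varepsilon_{2m}2^m,\ \sum_m\varepsilon_{2m+1}2^m\Big).$$

These are distinct points of $\rho\mathbb Z^2$. For a plateau $S$ of level $j$, let $o_S$ be the contribution of its $D$ digits of level $j$ to this sum. Then $|o_S|\lesssim\rho2^{D(J-j)/2}$. Define

$$\Psi=\sum_{j=1}^J\Psi_j,\qquad\Psi_j=\sum_{S\text{ of level }j}o_S\chi_S .$$

On each plateau of level $J$, the map $\Psi$ equals the assigned point $v$. At any point of the cube, at most one $\chi_S$ lies strictly between 0 and 1. So the image of $\Psi$ is contained in finitely many segments.

Regard $\Psi_j$ as a function on $\mathcal X$ of the last $D$ coordinates. Its terms have disjoint supports. Interpolation between $L^2$ and $W^{r,2}$ gives

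$$\|\Psi_j\|_{W^{s,2}}\lesssim\rho\,2^{D(J-j)/2}(2^j/\gamma_j)^s\lesssim c\,2^{-(J-j)(2s-D)/4}.$$

The sum over $j$ is $O(c)$. For small $c$, the functions

$$(g_1,\dots,g_n)=\big(cx_1,\dots,cx_{n-2},\ \Psi(x_{n-1},\dots,x_d)\big)$$

therefore have norm at most $1/2$.

Consider the right-hand sides $(ct,v+y)$, where $t\in[0,1]^{n-2}$, $v$ is an assigned point, $y\in[0,\rho)^2$, and $v+y$ is not in the image of $\Psi$. They are infeasible, and they form a subset of $[-1,1]^n$ of volume

$$\asymp2^{DJ}\rho^2\asymp\rho^{2-D/s}.$$

Adding $y\psi_z$ to $(g_{n-1},g_n)$ makes the problem feasible for any $z=(t,z')$ with $z'$ in the plateau of $v$. There are $\gtrsim(2^{-J}/w)^D$ such points at mutual distance at least $2w$. Lemma F.1 gives the bound $\Omega(\rho^{-(2-D/s)}\rho^{-D/\nu})$.

Choose the largest $J$ for which the volume exceeds $p$. Then $\rho^{2-D/s}\asymp p$, and the bound is $\Omega(p^{-\theta_2})$. ∎

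## Appendix G. Proof of Theorem 5.1

**Part 1.** There are at most $KK'+2$ runs. With probability at least $1-\delta/2$, all of them satisfy Lemma 4.1. On this event, a declaration of infeasibility in step 1 is true. Otherwise $f^*\in[l,u]$ throughout, and each round shrinks the interval to at most $2/3$ of its length.

The final problem is feasible, so some tile remains unlabelled. Lemma 4.1 shows that $\hat x$ violates no constraint by more than $\epsilon$, and that $f(\hat x)\le u+\epsilon\le f^*+2\epsilon$. This proves correctness.

To bound the cost, we discard three sets of right-hand sides, each of volume at most $p/3$.

First, discard the set $E_{p/3}$ of Theorem 4.4. This controls step 1.

Second, apply Theorem 4.4 to the problem with $f\le\tau$ added. This problem has the same $d$, $n$ and $\theta$. Take its exceptional set $E'\subset[-1,1]^{N+1}$ of volume at most $p\epsilon/18$. Discard the $b$ for which $\{\tau:(b,\tau)\in E'\}$ has length greater than $\epsilon/6$.

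For any remaining $b$, each threshold avoids $E'$ with conditional probability at least $1/2$, because the middle third has length greater than $\epsilon/3$. With probability at least $1-K2^{-K'}\ge1-\delta/2$, every round contains such a threshold. Step 2 then costs $\tilde O((p\epsilon)^{-\theta})$.

Third, let $m_j'(b)$ count the cells of $\mathcal X$ of side $h_j$ whose image under $(g_1,\dots,g_n)$ is within $\rho_j$ of $(b_1,\dots,b_n)$. Each image has diameter $O(h_j)$, so $\int_{[-1,1]^N} m_j'\lesssim h_j^{n-d}$. By Markov's inequality, outside volume $p/3$,

$$m_j'(b)\lesssim(j+1)^2h_j^{n-d}/p\qquad\text{for all }j.$$

In any run, stage $j+1$ samples at most $2^dm_j'(b)$ cells. Reaching accuracy $\rho$ therefore costs $\tilde O(\rho^{-\theta_0}/p)$. In particular, step 3 costs $\tilde O(\epsilon^{-\theta_0}/p)$, which is within both stated bounds.

If $s\ge D$, then $\alpha=1$ in Appendix E. The non-exceptional runs then stop by a stage with $\rho_J\gtrsim p\epsilon/\log(1/(p\epsilon))$. This gives the second bound.

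**Part 2.** Let $f=0$ and $g_i=cx_i$ for $i\le n$, and let the inequality functions be zero. For $b\in[0,c]^n\times[0,1]^{N-n}$, the feasible set is a unit cube of dimension $d-n$, and $f^*=0$.

Take $\rho=2\epsilon$. Subtracting $\rho\psi_z$ from $f$ at any feasible $z$ changes $f^*$ to $-2\epsilon$. No interval of length $\epsilon$ contains both values. Lemma F.1 with $M\gtrsim w^{-(d-n)}$ gives the bound $\Omega(\epsilon^{-\theta_0})$. ∎

## Appendix H. Proof of Theorem 6.1

Let $S^2$ be the boundary of the octahedron in $\mathbb R^3$. We use the following theorem (Čadek et al., 2014; stated as Theorem 2.2 in the arXiv version of Franek & Krčál, 2015):

> Given a finite 4-dimensional simplicial complex $Y$, a subcomplex $A$ and a simplicial map $\phi:A\to S^2$, it is undecidable whether $\phi$ extends continuously to $Y$.

The extendable inputs are computably enumerable. Indeed, $\phi$ extends exactly when it has a zero-free extension to $\mathbb R^3$ that is linear on the simplices of some iterated barycentric subdivision and has rational vertex values. It follows that the non-extendable inputs are not computably enumerable.

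**Construction.** Embed $Y$ linearly in $(0,1)^9$, with rational vertices in general position. Compute a rational triangulation of $\mathcal X$ that contains subdivisions of $Y$ and $A$. After one barycentric subdivision, both are full subcomplexes. With barycentric coordinates $\lambda_v$, put

$$\lambda_Y=\sum_{v\in Y}\lambda_v,\qquad\lambda_A=\sum_{v\in A}\lambda_v,\qquad\Phi=\sum_{v\in A}\lambda_v\,\phi(v).$$

Let $W=\{\lambda_Y\ge1/2\}$ and $V=\{\lambda_A\ge1/2\}\subset W$. Renormalizing the barycentric coordinates gives deformation retractions $r_Y:W\to Y$ and $r_A:V\to A$. On $V$ we have $\Phi=\lambda_A\cdot(\phi\circ r_A)\ne0$.

By Bernstein approximation, compute rational polynomials $\tilde\Phi$, $q$ and $g_4$ such that

$$\langle\tilde\Phi,\Phi\rangle>0\text{ on }V,\qquad |q-(\lambda_A-\tfrac34)|\le\tfrac18,\qquad|g_4-(\tfrac34-\lambda_Y)|\le\tfrac18 .$$

Put $\bar g=(g_1,g_2,g_3)=\max\{q,0\}^{r+1}\tilde\Phi$. These functions are $C^r$, with computable bounds on their derivatives. Scale all four by a small positive rational so that their RKHS norms are at most $1/2$. The constraints are $\bar g=0$ and $g_4\le0$, and we take $f=0$.

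**If $\phi$ does not extend, the instance is robustly feasible.** Under a small uniform perturbation, $g_4$ stays negative on $Y$. The restriction of $\bar g$ to $A$ stays homotopic to $\phi$ in $\mathbb R^3\setminus\{0\}$. If the perturbed $\bar g$ had no zero on $Y$, the homotopy extension property would give an extension of $\phi$.

**If $\phi$ extends, the instance is a limit of infeasible ones.** Let $F_0$ be an extension. The maps $F_0\circ r_Y$ and $\Phi$ agree on $A$, so they are homotopic on $V$ as maps into $\mathbb R^3\setminus\{0\}$. By homotopy extension, $\Phi|_V$ extends to a zero-free map on $W$.

Approximate this map by a polynomial map $F$ that is zero-free on $W$ and satisfies $\langle F,\tilde\Phi\rangle>0$ on $V$. Since $\bar g$ vanishes outside $V$,

$$\langle\bar g+\eta F,F\rangle>0\quad\text{on }W\supset\{g_4\le0\}\qquad\text{for every }\eta>0 .$$

For small $\eta$, the instance $(\bar g+\eta F,g_4)$ is therefore admissible and infeasible. On it, a $\delta$-correct algorithm declares feasibility within $T$ evaluations with probability at most $\delta$. As $\eta\to0$, the law of the first $T$ evaluations converges in total variation to the law on the original instance. Letting $\eta\to0$ and then $T\to\infty$ shows that the algorithm declares feasibility on the original instance with probability at most $\delta$.

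**Conclusion.** Suppose that a computable $\delta$-correct algorithm declares feasibility with probability greater than $1/2$ on every admissible, robustly feasible instance. On the instance above, this probability then exceeds $1/2$ exactly when $\phi$ does not extend.

A halting computation reads finitely many random bits and finitely many digits of the observations. Its probability is computable, because the functions take computable rational values at rational points. By enumerating the halting computations, we can approximate the probability of declaring feasibility from below, and so detect when it exceeds $1/2$. This enumerates the non-extendable inputs, a contradiction. ∎
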